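\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\spn}{span}
\begin{document}
\title{Matroid Congestion Games with Mixed Objectives:\\ Rank-Independent Approximate Equilibria\\ for Costs with Bounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a congestion game with mixed objectives, a player pays a convex combination of her total latency and her bottleneck cost. For matroid strategy spaces, the published guarantee for approximate pure Nash equilibria equals the rank. We remove the dependence on the rank whenever one more user raises a resource cost by a factor of at most $\gamma$. A $\max\{\gamma,1+\sqrt\gamma\}$-approximate equilibrium then exists, and a $2\gamma$-approximate one can be computed in polynomial time. For linear costs these factors are $1+\sqrt2$ and $4$.

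For arbitrary non-decreasing costs we determine the exact threshold for a weaker condition, which compares each player with a newcomer of her own type. The factor $2$ is attainable in polynomial time. Below $2$, both such states and ordinary approximate equilibria may fail to exist, and deciding existence is {\sf NP}-hard. We also determine the threshold for the weaker condition in player-specific matroid games whose objective is a concave function of several additive criteria.
\end{abstract}

\section{Introduction}

Users of a shared network care about delay and about bandwidth. Delays add up over the resources in use, whereas bandwidth is decided by the worst of them. Either objective alone leads to games with pure Nash equilibria~\cite{RO73,BA07}. Feldotto, Leder and Skopalik~\cite{FLS16} combined the two in \emph{congestion games with mixed objectives} and found that equilibria can then disappear. This happens even with linear costs and matroid strategy spaces, although matroids are robust enough to tolerate player-specific costs or weights~\cite{AR09}. As a remedy they proved that $d$-approximate equilibria exist in matroid games, and in games whose players weigh the two objectives in the same way. Here $d$ is the size of the largest strategy.

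For a player who needs a spanning tree or a long path, a factor of $d$ says little. The natural question is whether mixing the objectives really makes large games unstable. The factor $d$ arises because the bottleneck cost is replaced by a sum that is fixed in advance. We instead let each player adjust the bottleneck cost she tolerates to the congestion she meets. For polynomial costs of fixed degree, this gives guarantees that do not depend on the size of the game.

\medskip
{\bf \noindent Our Contribution.}
Suppose that an additional user raises each resource cost by a factor of at most $\gamma$. We prove that every such matroid game has a $\max\{\gamma,1+\sqrt\gamma\}$-approximate pure Nash equilibrium, whatever the players' preferences. The same holds for single-commodity networks if the players have identical preferences. For linear costs, this replaces $d$ by $1+\sqrt2$. In matroid games, a $2\gamma$-approximate equilibrium can be computed in polynomial time.

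Without any bound on the jumps, we obtain exact results for \emph{entry stability}. This relaxation asks that a newcomer with the same options and objective as some player cannot do much better than she does. Every matroid game has a $2$-entry-stable state, and one can be found in polynomial time. For each $\beta<2$, it is {\sf NP}-hard to distinguish games with an exact equilibrium from games without even a $\beta$-entry-stable state. If resources serve their users by strict priorities, our algorithm yields ordinary $2$-approximate equilibria for arbitrary non-decreasing costs.

Finally, we take up the question of other types of aggregation, posed in~\cite{FLS16}. For concave functions of several additive criteria, we give a formula for the exact threshold of entry stability in player-specific matroid games. For mean plus standard deviation it equals $5/4$.

We do not settle whether ordinary approximate equilibria in the model of~\cite{FLS16} admit a rank-independent factor when the jumps are unbounded. Nor do we claim that our constants for bounded jumps are optimal.

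\medskip
{\bf \noindent Related Work.}
Feldotto et al.~\cite{FLS16} obtain exact equilibria for singleton games, and for matroid games in which each player has a single objective or the two costs depend monotonically on each other. They prove that deciding the existence of an exact equilibrium is {\sf NP}-hard in matroid games. For linear costs and general strategy spaces they give a lower bound of $3$ on the approximation factor. Their later paper~\cite{FLS17} treats players who apply different $L_p$ norms to a single cost per resource, and in that model matroid games have exact equilibria. Takazawa~\cite{TA24} extends the exact existence results of both papers to more general resource costs. Kukushkin~\cite{KU07} studies which aggregation rules guarantee exact equilibria. We know of no published improvement on the factor $d$ for matroid games with mixed objectives.

We borrow several ideas. Bounded jumps are the assumption of Chien and Sinclair~\cite{CS11}. Combining a fixed point with the integrality of a polytope is a method from markets with indivisible goods~\cite{DKM01,BEJKT20}. Our algorithm is a form of deferred acceptance~\cite{GS62} in which every player runs an online algorithm. Kawase and Iwasaki~\cite{KI20} use online packing algorithms in this way to find approximately stable matchings. The lower bound of $2$ embeds the ski rental dilemma~\cite{KMRS88} in a one-shot game. Routing games with mean and standard deviation are studied by Nikolova and Stier-Moses~\cite{NS14}.

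\medskip
{\bf \noindent Preliminaries.}
A \emph{congestion game with mixed objectives} has players $N=\{1,\dots,n\}$ and a finite set $R$ of resources. Player $i$ has a family $\Sigma_i$ of non-empty subsets of $R$ and a preference value $\alpha_i\in[0,1]$. Resource $r$ has a latency $\ell_r$ and a bottleneck cost $e_r$. Throughout, costs are non-negative, non-decreasing functions on the positive integers. Put $\ell_{ir}=\alpha_i\ell_r$ and $e_{ir}=(1-\alpha_i)e_r$. For $B\in\Sigma_i$ and a load vector $x$, let
\[
C_i(B,x)=\sum_{r\in B}\ell_{ir}(x_r)+\max_{r\in B}e_{ir}(x_r).
\]
In a state $S=(S_1,\dots,S_n)$, the load $n_r(S)$ is the number of users of $r$, and player $i$ pays $c_i(S)=C_i(S_i,n(S))$. The players are \emph{$\alpha$-uniform} if all $\alpha_i$ coincide.

In a \emph{matroid game}, each $\Sigma_i$ is the set of bases of a matroid. Algorithms access it by an independence oracle. Our positive results for matroid games use only the functions $\ell_{ir}$ and $e_{ir}$, so they also hold for player-specific costs. In a \emph{single-commodity network game}, the resources are the arcs of a directed graph, and the strategies are the simple paths from a common origin to a common destination.

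Let $\beta\ge1$. A state $S$ is a \emph{$\beta$-approximate pure Nash equilibrium} ($\beta$-PNE) if $c_i(S)\le\beta\, c_i(B,S_{-i})$ for all $i$ and all $B\in\Sigma_i$. The \emph{entry cost} of $B$ is $C_i(B,n(S)+\mathbf 1)$, the amount that an additional copy of player $i$ would pay for it. We call $S$ \emph{$\beta$-entry-stable} if
\[
c_i(S)\le\beta\,C_i(B,n(S)+\mathbf 1)\qquad\text{for all $i\in N$ and $B\in\Sigma_i$.}
\]
The two conditions differ only in the load assigned to the resources of $B\cap S_i$. Every $\beta$-PNE is $\beta$-entry-stable.

A function $f$ has \emph{$\gamma$-bounded jumps}, for $\gamma\ge1$, if $f(x+1)\le\gamma f(x)$ for all $x\ge1$. Polynomials of degree $g$ with non-negative coefficients satisfy this with $\gamma=2^g$, and \emph{linear} refers to the case $g=1$. If all costs have $\gamma$-bounded jumps, every $\beta$-entry-stable state is a $\gamma\beta$-PNE.

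\section{Existence of Approximate Pure Nash Equilibria}

We first show that the players can simultaneously minimize additive weights, even if the weight of a resource depends on the congestion of all resources.

\begin{lemma}\label{lem:select}
Let $Q=[1,n+1]^R$, and let $w_i:Q\to\mathbb R_{\ge0}^R$ be continuous for each player $i$. Suppose that the game is a matroid game, or that it is a single-commodity network game and all $w_i$ coincide. Then there are a state $S$ and a vector $p\in Q$ such that
\[
n_r(S)\le p_r\le n_r(S)+1\qquad\text{for all }r\in R,
\]
and each $S_i$ minimizes $\sum_{r\in B}w_{ir}(p)$ over $B\in\Sigma_i$.
\end{lemma}

\begin{proof}
We may assume that all weights are positive. Otherwise, add $\varepsilon$ to each of them and let $\varepsilon\to0$ along a sequence on which $S$ is constant and $p$ converges.

Let $P_i$ be the convex hull of the incidence vectors of $\Sigma_i$. For $(x,p)\in\prod_iP_i\times Q$ put $y=\sum_ix_i$. Map $(x,p)$ to the set of all $(x',p')\in\prod_iP_i\times Q$ such that each $x_i'$ minimizes $w_i(p)\cdot x_i'$ on $P_i$ and
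\[
\lceil y_r\rceil\le p_r'\le\lfloor y_r\rfloor+1\qquad\text{for all }r.
\]
These sets are non-empty and convex. The graph of the map is closed, because the ceiling is lower and the floor is upper semicontinuous. Kakutani's theorem gives a fixed point $(x,p)$. Every integer vector $z$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$ satisfies $z\le p\le z+\mathbf 1$. It remains to find such a $z$ that is the load vector of minimum-weight strategies.

In a matroid game, the minimum-weight bases of player $i$ are the bases of a matroid $M_i'$, and $x_i$ lies in its base polytope. So $y$ lies in the Minkowski sum of these base polytopes. We use two standard facts on integer polymatroids~\cite[Chapters 44 and 46]{SC03}. The intersection of such a sum with an integer box is an integer polytope. Moreover, every integer point of the sum is a sum of incidence vectors of bases, one from each $M_i'$. Together they give $z$ and $S$.

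In a network game, the arcs that lie on shortest origin--destination paths form an acyclic graph in which every such path is shortest. The vector $y$ is a flow of value $n$ in this graph. By the integrality of flows, there is an integer flow $z$ of value $n$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$. It decomposes into $n$ shortest paths.
\end{proof}

We apply the lemma to weights that ignore bottleneck costs up to a tolerance $t$. The tolerance grows with the weight of the player's best strategy.

\begin{theorem}\label{thm:exist}
Let $\Gamma$ be a congestion game with mixed objectives that is a matroid game, or a single-commodity network game with $\alpha$-uniform players.
\begin{enumerate}
\item $\Gamma$ has a $2$-entry-stable state.
\item If the latencies have $\gamma_\ell$-bounded jumps and the bottleneck costs have $\gamma_e$-bounded jumps, then $\Gamma$ has a $\max\{1+\sqrt{\gamma_\ell},\,\gamma_e\}$-PNE.
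\end{enumerate}
In particular, $\Gamma$ has a $(1+\sqrt2)$-PNE if all costs are linear.
\end{theorem}

\begin{proof}
Extend the cost functions to real loads by linear interpolation. Let $\sigma=1$ for the first claim and $\sigma=\sqrt{\gamma_\ell}$ for the second. For $t\ge0$ define
\[
f_{ir}(y,t)=\ell_{ir}(y)+\max\{e_{ir}(y)-t,0\},\qquad
m_i(p,t)=\min_{B\in\Sigma_i}\sum_{r\in B}f_{ir}(p_r,t).
\]
The function $m_i$ is continuous, non-negative and non-increasing in $t$. Hence the equation $m_i(p,t)=\sigma t$ has a unique solution $t_i(p)\ge0$, which is continuous in $p$. Let $S$ and $p$ be given by Lemma~\ref{lem:select} for the weights $w_{ir}(p)=f_{ir}(p_r,t_i(p))$.

Fix a player $i$ and a strategy $B\in\Sigma_i$, and write $t=t_i(p)$. The maximum of finitely many numbers is at most $t$ plus the sum of their excesses over $t$. Since $n(S)\le p$, we obtain
\begin{equation}\label{eq:own}
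c_i(S)\le t+\sum_{r\in S_i}f_{ir}(n_r(S),t)\le t+m_i(p,t)=(1+\sigma)t.
\end{equation}

\begin{enumerate}
\item Either $e_{ir}(p_r)\ge t$ for some $r\in B$, or $\sum_{r\in B}\ell_{ir}(p_r)\ge m_i(p,t)=t$. In both cases $C_i(B,n(S)+\mathbf 1)\ge C_i(B,p)\ge t$, and~\eqref{eq:own} proves the claim.

\item Put $q_r=n_r(S)$ for $r\in S_i$ and $q_r=n_r(S)+1$ otherwise. Then $c_i(B,S_{-i})=L+E$, where $L=\sum_{r\in B}\ell_{ir}(q_r)$ and $E=\max_{r\in B}e_{ir}(q_r)$. If $E\ge t$, we are done by~\eqref{eq:own}.

So let $E<t$. We have $q\le p$ on $S_i\setminus B$ and $q\ge p$ on $B\setminus S_i$. The optimality of $S_i$ at $p$ therefore implies
\[
\sum_{r\in S_i}f_{ir}(q_r,t)\le\sum_{r\in B}f_{ir}(q_r,t)=L.
\]
By the first inequality of~\eqref{eq:own}, $c_i(S)\le L+t$. If $t\le\gamma_eE$, this is at most $\gamma_e(L+E)$.

Otherwise, $p\le q+\mathbf 1$ gives $e_{ir}(p_r)\le\gamma_eE<t$ for all $r\in B$. Hence
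\[
\sigma t=m_i(p,t)\le\sum_{r\in B}\ell_{ir}(p_r)\le\gamma_\ell L=\sigma^2L.
\]
Thus $t\le\sigma L$ and $c_i(S)\le(1+\sigma)L$.\qedhere
\end{enumerate}
\end{proof}

For linear costs, the lower bound of $3$ in~\cite{FLS16} shows that the theorem does not extend to arbitrary games. We now prove that the factor $2$ in its first part is optimal for matroid games. In the construction, one player can either pay many small latencies or accept one large bottleneck cost. The other players react so that the latencies disappear at the point where she starts to avoid them.

\begin{theorem}\label{thm:lower}
For every $1\le\beta<2$ there is a matroid congestion game with mixed objectives and $\alpha$-uniform players that has no $\beta$-entry-stable state, and hence no $\beta$-PNE. Its costs are step functions with unbounded jumps.
\end{theorem}

\begin{proof}
All preference values are $1/2$, and we omit this common factor. Choose an integer $T>4/(2-\beta)$ and put $H=2T$. Take a forest of complete ternary trees with $W\ge5^{2H}$ leaves in total, where leaves have height $0$ and roots have height $H-1$. A node of height $h$ has \emph{weight} $3^h$. Thus the nodes of each height have total weight $W$.

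There are two resources $a_v$ and $b_v$ for each node $v$, and one further resource $z$. The resources $a_v$ and $z$ have latency $0$ and constant bottleneck costs $TW$ and $5^H$, respectively. For $v$ of height $h$, let
\[
\ell_{b_v}(x)=\begin{cases}0&x\le3,\\3^h&x\ge4,\end{cases}
\qquad
e_{b_v}(x)=\begin{cases}5^h&x\le4,\\5^{2H-h}&x\ge5.\end{cases}
\]
The players are as follows.
\begin{itemize}
\item The \emph{main player} picks one resource from each pair $\{a_v,b_v\}$. Her strategies are the bases of a partition matroid.
\item Each node $v$ has a \emph{relay}, who uses either $b_v$ or her \emph{target}. The target is $b_u$ if $v$ has a parent $u$, and $z$ if $v$ is a root.
\item Each leaf $v$ has three dummy players whose only strategy is $\{b_v\}$.
\end{itemize}

Suppose that $S$ is $\beta$-entry-stable, and consider the relay of a node $v$ of height $h$. On $b_v$ she pays at most $2\cdot5^h$ if the load is at most $4$, and at least $5^{2H-h}$ otherwise. On her target she always pays between $5^{h+1}$ and $2\cdot5^{2H-h-1}$. Since $\beta<5/2$, she is on her target if and only if at least four other players use $b_v$.

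Let $k_v\le3$ be the number of dummies and children's relays on $b_v$. Call $v$ \emph{full} if $k_v=3$ and the main player uses $b_v$. Call it \emph{partial} if $k_v\ge1$ and it is not full. A relay is on her target exactly when her node is full. So for an inner node, $k_v$ is the number of full children.

Let $F_h$ and $P_h$ be the total weights of the full and the partial nodes of height $h$, and put $F_{-1}=W$. A full inner node has three full children, and a partial one has at least one. Together with $F_0+P_0=W$, this gives $F_h+P_h/3\le F_{h-1}$ for all $h$. Summing over $h$ yields $\sum_hP_h\le3W$. Let $F=\sum_{h\ge0}F_h$.

Consider two strategies of the main player. Using all resources $a_v$ has entry cost $TW$. Using all resources $b_v$ has entry cost at most $F+4W$. Indeed, a resource $b_v$ with $k_v=0$ has load at most $2$, so only full and partial nodes contribute latency. The bottleneck cost is at most $5^{2H}\le W$.

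If the main player uses no resource $a_v$ in $S$, then by induction on the height all nodes are full. She pays at least $HW=2TW$, a contradiction. Otherwise she pays at least
\[
F+TW=(F+4W)+(T-4)W\ge\Bigl(2-\frac4T\Bigr)\min\{F+4W,\,TW\}.
\]
This is a contradiction as well, because $2-4/T>\beta$.
\end{proof}

The same game strengthens the hardness result of~\cite{FLS16} from exact equilibria to every factor below $2$.

\begin{theorem}\label{thm:hard}
Fix $1\le\beta<2$. For matroid congestion games with mixed objectives, $\alpha$-uniform players and arbitrary non-decreasing costs, it is {\sf NP}-hard to distinguish games with an exact pure Nash equilibrium from games without a $\beta$-entry-stable state. In particular, deciding whether a $\beta$-PNE exists is {\sf NP}-hard.
\end{theorem}

\begin{proof}
We reduce from 3-Dimensional Matching~\cite{GJ79}. Let $X,Y,Z$ be disjoint sets of equal size and let $\mathcal T\subseteq X\times Y\times Z$. We may assume that every element occurs in some triple.

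For each $x\in X$ take a copy of the game from Theorem~\ref{thm:lower}, which has constant size. For each triple $\tau=(x,y,z)$ add two resources $r_{\tau,y}$ and $r_{\tau,z}$. Their latency is $0$. Their bottleneck cost is $0$ up to load $3$ and $TW$ from load $4$ on. The main player of copy $x$ must additionally pick one resource from this pair.

Each $u\in Y\cup Z$ has three \emph{element players}. Each of them picks one resource $r_{\tau,u}$ with $u\in\tau$, together with a private resource of latency $0$ and bottleneck cost $TW$. They are indifferent between all their strategies. All strategy spaces come from partition matroids, and all preference values are $1/2$.

Suppose that there is a perfect matching. Place the element players on the resources of the matched triples and every relay on her own resource $b_v$. Let each main player use all her resources $a_v$, with arbitrary choices in the new pairs. She pays $TW$, and the pair of her matched triple forces this cost in every strategy. All loads on the resources $b_v$ are at most $4$, so the relays play best responses. This state is an exact equilibrium.

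Now suppose that there is no perfect matching, and consider any state. Call a triple \emph{closed} if both of its resources have load at least $3$. Each of these resources then carries at least two of its three element players. So no two closed triples share an element of $Y\cup Z$, and some $x\in X$ lies in no closed triple. In each of her new pairs, the main player of copy $x$ has a resource that costs nothing on entry. The new pairs cannot lower her current cost. The proof of Theorem~\ref{thm:lower} therefore applies to this copy, and the state is not $\beta$-entry-stable.
\end{proof}

\section{Computation}

The proof of Theorem~\ref{thm:exist} relies on a fixed point. For matroid games, a combinatorial algorithm attains the optimal factor for entry stability.

\begin{theorem}\label{thm:alg}
In every matroid congestion game with mixed objectives, a $2$-entry-stable state can be computed in polynomial time. If all costs have $\gamma$-bounded jumps, this state is a $2\gamma$-PNE.
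\end{theorem}

\begin{proof}
Each player $i$ maintains an independent set $I_i$, initially empty. For every resource $r$ she also maintains a \emph{level} $x_{ir}$, initially $1$, which is the load she is prepared to meet there. Let $n_r$ be the current number of users of $r$. As long as some $I_i$ is not a basis, we perform the following round.
\begin{enumerate}
\item Player $i$ adds a resource $r\notin\spn(I_i)$ that minimizes
\[
\max\Bigl\{\sum_{s\in I_i\cup\{r\}}\ell_{is}(x_{is}),\ e_{ir}(x_{ir})\Bigr\}.
\]
\item Let $j$ be a user of $r$ with the smallest level $x_{jr}$, possibly $j=i$. If $x_{jr}<n_r$, then $j$ drops $r$ and raises $x_{jr}$ by one.
\end{enumerate}

No load decreases from one round to the next. We claim that after every round, all players $j$ and resources $r$ satisfy
\begin{equation}\label{eq:levels}
x_{jr}\le n_r+1,\qquad\text{and}\qquad n_r\le x_{jr}\ \text{ if }r\in I_j.
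\end{equation}
Both conditions are clearly preserved if nobody drops $r$. Otherwise the load of $r$ returns to its old value $k$. The raised level was at most $k$, so the first condition is preserved. Only the new user can have had a level below $k$, and in that case she is the one who drops $r$. So the second condition is preserved too.

Every round raises a level or a load, and neither exceeds $n+1$. Hence the algorithm stops after $O(n^2|R|)$ rounds in some state $S$. The following lemma shows that the greedy rule loses only a factor of $2$, no matter which resources a player has to drop.

\begin{lemma}\label{lem:greedy}
Let $x_i^*$ be the final levels of player $i$. Then $C_i(S_i,x_i^*)\le2\,C_i(B,x_i^*)$ for every $B\in\Sigma_i$.
\end{lemma}

\begin{proof}[Proof of the lemma]
Write $I=I_i$. Let $\ell(r)$ and $e(r)$ be the two costs of $r$ for player $i$ at her current level, and let $\ell^*(r)$ and $e^*(r)$ be those at her final level. Extend $\ell$ and $\ell^*$ additively to sets. Then $\ell\le\ell^*$ and $e\le e^*$, and the costs of a resource do not change while it stays in $I$. Put $L=\ell^*(B)$ and $E=\max_{r\in B}e^*(r)$. We maintain the following invariant.
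\begin{quote}
For every $X\subseteq I$ there is a set $Y\subseteq B\setminus X$ such that $X\cup Y$ is a basis and $\ell(X)+\ell^*(Y)\le L+E$.
\end{quote}
It holds initially with $Y=B$, and dropping a resource preserves it.

Suppose that $r$ is added to $I$. Let $u$ minimize $\ell^*$ on the non-empty set $B\setminus\spn(I)$. Since $u$ could have been added instead,
\begin{equation}\label{eq:greedy}
\max\{\ell(I)+\ell(r),\,e(r)\}\le\max\{\ell(I)+\ell^*(u),\,E\}.
\end{equation}
The invariant for $X=I$ gives $\ell(I)+\ell^*(u)\le L+E$. Hence $e(r)\le L+E$. We now verify the invariant for $X\cup\{r\}$, where $X\subseteq I$.

First let $\ell(r)>\ell^*(u)$. Then~\eqref{eq:greedy} forces $\ell(I)+\ell(r)\le E$. Any set $Y\subseteq B$ that completes $X\cup\{r\}$ to a basis will do, as $\ell^*(Y)\le L$.

Now let $\ell(r)\le\ell^*(u)$, and take the set $Y$ that the invariant provides for $X$. If $r\in Y$, use $Y\setminus\{r\}$. Otherwise consider the circuit in $X\cup Y\cup\{r\}$. Since $r\notin\spn(I)$, it contains another element $y\notin\spn(I)$. Then $y\in Y$ and $\ell^*(y)\ge\ell^*(u)\ge\ell(r)$, so we can use $Y\setminus\{y\}$.

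At termination, the invariant for $X=S_i$ bounds the latency of $S_i$ by $L+E$. We have seen that every added resource has bottleneck cost at most $L+E$. The lemma follows.
\end{proof}

By~\eqref{eq:levels} and the lemma, every $B\in\Sigma_i$ satisfies
\[
c_i(S)\le C_i(S_i,x_i^*)\le2\,C_i(B,x_i^*)\le2\,C_i(B,n(S)+\mathbf 1).
\]
With $\gamma$-bounded jumps, the last term is at most $2\gamma\,c_i(B,S_{-i})$.
\end{proof}

Jumps matter here only because a player may end up on a resource whose load is one below her level. This cannot happen if resources have priorities, in the spirit of~\cite{FOV08}. In a game with \emph{strict priorities}, each resource $r$ has its own linear order of the players. The \emph{position} $\pi_{ir}$ of player $i$ is one plus the number of users of $r$ ranked ahead of her. Her costs on $r$ are evaluated at $\pi_{ir}$ instead of $n_r$.

\begin{corollary}
Every matroid congestion game with mixed objectives, strict priorities and arbitrary non-decreasing costs has a $2$-PNE, and one can be computed in polynomial time.
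\end{corollary}

\begin{proof}
Change the second step of a round as follows. If some user $j$ of $r$ has $x_{jr}<\pi_{jr}$, the highest-ranked such user drops $r$ and raises her level by one.

Inductively, $\pi_{jr}\le x_{jr}$ holds for all users after every round. Indeed, the player who drops $r$ is the new user or is ranked behind her, and all users further behind return to their old positions. This also shows that no position ever decreases. Hence $x_{jr}\le\pi_{jr}$ holds for all players and resources. The bound on the number of rounds and Lemma~\ref{lem:greedy} are unaffected. A player's positions do not depend on her own strategy, so $c_i(S)\le C_i(S_i,x_i^*)\le2\,C_i(B,x_i^*)\le2\,c_i(B,S_{-i})$.
\end{proof}

\section{Other Aggregation Functions}

We now give each resource $k$ criteria. Player $i$ has a non-decreasing function $v_{ir}$ from loads to $\mathbb R_{\ge0}^k$ for each resource $r$, and
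\[
C_i(B,x)=G\Bigl(\sum_{r\in B}v_{ir}(x_r)\Bigr).
\]
We call $G:\mathbb R^k_{\ge0}\to\mathbb R_{\ge0}$ a \emph{concave objective} if it is continuous, concave, non-decreasing, zero at the origin and unbounded on each coordinate axis. On each axis, $G$ is then strictly increasing. Let $\mathbf u_j$ be the $j$-th unit vector, and define $s_j(t)$ by $G(s_j(t)\mathbf u_j)=t$. Put
\[
\kappa(G)=\sup\Bigl\{\frac{G(\theta_1s_1(t),\dots,\theta_ks_k(t))}{t}\ :\ t>0,\ \theta\ge0,\ \sum_j\theta_j=1\Bigr\}.
\]
This number measures how much worse a mixture of equally costly single criteria can be than each of them.

\begin{theorem}\label{thm:concave}
Let $G$ be a concave objective and let $\beta\ge1$. Every matroid game with objective $G$ and player-specific criteria has a $\beta$-entry-stable state if and only if $\beta\ge\kappa(G)$. If all criteria have $\gamma$-bounded jumps, such a state is a $\gamma\beta$-PNE.
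\end{theorem}

\begin{proof}
The last claim follows from $G(\gamma y)\le\gamma G(y)$, which holds by concavity.

\medskip
\emph{Existence for $\beta\ge\kappa(G)$.} For $t>0$ let $\lambda_t(y)=\sum_jy_j/s_j(t)$. We claim that
\begin{equation}\label{eq:sandwich}
G(y)\le t\quad\Longrightarrow\quad\lambda_t(y)\le1\quad\Longrightarrow\quad G(y)\le\kappa(G)\,t.
\end{equation}
If $\lambda_t(y)>1$, then $\lambda_{t'}(y)=1$ for some $t'>t$. So $y$ is a convex combination of the points $s_j(t')\mathbf u_j$, and $G(y)\ge t'>t$. This proves the first implication. The second follows from monotonicity and the definition of $\kappa(G)$.

We may assume that all criteria are positive, by adding $\varepsilon$ and passing to a state that occurs for arbitrarily small $\varepsilon$. Interpolate the criteria linearly, and let $t_i(p)=\min_{B\in\Sigma_i}C_i(B,p)>0$. Apply Lemma~\ref{lem:select} with $w_{ir}(p)=\lambda_{t_i(p)}(v_{ir}(p_r))$. By~\eqref{eq:sandwich}, some strategy of player $i$ has weight at most $1$, and hence so does $S_i$. Using~\eqref{eq:sandwich} again, every $B\in\Sigma_i$ satisfies
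\[
c_i(S)\le C_i(S_i,p)\le\kappa(G)\,t_i(p)\le\kappa(G)\,C_i(B,n(S)+\mathbf 1).
\]

\emph{Non-existence for $\beta<\kappa(G)$.} Fix $t$ and $\theta$ with $G(\theta_1s_1(t),\dots,\theta_ks_k(t))>\beta t$. We force one player to mix the criteria roughly in the proportions $\theta$, while a strategy that uses a single criterion remains available to her.

Let $H$ be a large integer, $D=2H(H+2)$, and $m_h=D^{H+1-h}$ for $h=1,\dots,H$. The \emph{main player} picks one resource from each part of a partition. The parts are arranged in $H$ layers, with $m_h$ parts in layer $h$. Each part contains one resource of each \emph{colour} $j=1,\dots,k$. Her vector on a resource of colour $j$ in layer $h$ is $s_j(t)\mathbf u_j/(Hm_h)$ up to load $2$, and $s_j(2\beta t)\mathbf u_j$ from load $3$ on.

All other players are \emph{relays}. A relay has a threshold $b>0$ and chooses one of two resources, her \emph{source} and her \emph{target}. Her target costs her $1$. Her source costs her $2\beta$ if at least $b$ other players use it, and $0$ otherwise. Multiples of $\mathbf u_1$ realize these costs. We say that she \emph{fires} if she is on her target. In a $\beta$-entry-stable state, she fires if and only if at least $b$ other players use her source.

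For each colour $j$ we add separate resources $z_1,\dots,z_H$ and the following relays.
\begin{itemize}
\item For each resource $r$ of colour $j$ in layer $h$, there is a \emph{sensor} with source $r$, target $z_h$ and threshold $1$.
\item For $h<H$ and $q=1,\dots,Hm_{h+1}$, there is a \emph{carrier} with source $z_h$, target $z_{h+1}$ and threshold $qD$.
\item For $h<H$ and each resource $r$ of colour $j$ in layer $h+1$, there are two \emph{blockers} with source $z_h$, target $r$ and threshold $(\theta_jH+1)m_h$.
\end{itemize}

Suppose that $S$ is $\beta$-entry-stable, and fix a colour $j$. Let $y_h$ be the fraction of the parts in layer $h$ in which the main player picks colour $j$. Put $Y^j_h=y_1+\dots+y_h$ and $\nu_h=n_{z_h}(S)/m_h$. We show that $\nu_h$ tracks $Y_h^j$.

The number of carriers that fire from $z_h$ lies between $\min\{Hm_{h+1},\,\nu_hm_{h+1}-1\}$ and $\nu_hm_{h+1}$. At least $y_hm_h$ sensors fire onto $z_h$, with equality if no blocker of this colour fires onto layer $h$. At most $(H+2)m_h/D$ relays have source $z_h$. Since $m_h\ge D$ and $Y_h^j\le H$, induction on $h$ gives
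\begin{equation}\label{eq:counter}
\nu_h\ge Y_h^j-\frac hD\ge Y_h^j-\frac12.
\end{equation}
If no blocker of colour $j$ fires onto the layers $1,\dots,h$, it also gives
\begin{equation}\label{eq:counter2}
\nu_h\le Y_h^j+\frac{h(H+2)}D\le Y_h^j+\frac12.
\end{equation}

As $\sum_jY_H^j=H$, some colour satisfies $Y_H^j\le\theta_jH$. By~\eqref{eq:counter2} and induction over the layers, none of its blockers fires. Each resource of this colour in the partition then carries exactly one player, either the main player or its sensor. Picking this colour in every part has entry cost $G(s_j(t)\mathbf u_j)=t$. So the main player pays at most $\beta t$. In particular, she uses no resource with load $3$ or more.

Now let $j$ be any colour. If $Y_h^j\ge\theta_jH+2$ for some $h<H$, then by~\eqref{eq:counter} all blockers with source $z_h$ fire. The main player therefore avoids colour $j$ in layer $h+1$. Since $y_h\le1$ for all $h$, it follows that $Y_H^j\le\theta_jH+3$. This holds for all colours, so $|Y_H^j/H-\theta_j|\le3k/H$. The total vector of the main player has the coordinates $s_j(t)Y_H^j/H$. If $H$ was chosen large enough, continuity of $G$ shows that she pays more than $\beta t$, a contradiction.
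\end{proof}

By Lemma~\ref{lem:select}, the existence part also holds in single-commodity networks whose players share the same criteria.

As an example, a sum of $L_{p_1},\dots,L_{p_k}$ norms of $k$ different costs, with $1\le p_j<\infty$, corresponds to $G(y)=\sum_jy_j^{1/p_j}$. Here
\[
\kappa(G)=\max_\theta\sum_j\theta_j^{1/p_j}\le k.
\]
If all $p_j$ equal $1$, this value is $1$, in line with~\cite{AR09}. For $(p_1,p_2)=(1,2)$, which describes the mean plus the standard deviation of a sum of independent delays, it is $5/4$. For $p_1=1$ and $p_2\to\infty$ it tends to $2$, the threshold for latency and bandwidth.

\section{Conclusions}

For costs with bounded jumps, combining latency and bandwidth costs only a constant factor in stability. This holds in matroid games and in single-commodity networks with $\alpha$-uniform players. For arbitrary costs, the threshold for entry stability in matroid games is exactly $2$. The main remaining question is whether ordinary approximate equilibria admit a constant factor without bounded jumps or priorities. By Theorem~\ref{thm:lower}, such a constant is at least $2$. It is also open whether the factors $1+\sqrt2$ and $\kappa(G)$ can be attained in polynomial time.

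\begin{thebibliography}{99}

\bibitem{AR09}
Ackermann, H., R\"oglin, H., V\"ocking, B.: Pure Nash equilibria in player-specific and weighted congestion games. Theoretical Computer Science 410(17), 1552--1563 (2009)

\bibitem{BEJKT20}
Baldwin, E., Edhan, O., Jagadeesan, R., Klemperer, P., Teytelboym, A.: The equilibrium existence duality: equilibrium with indivisibilities and income effects. In: Proceedings of the 21st ACM Conference on Economics and Computation (2020)

\bibitem{BA07}
Banner, R., Orda, A.: Bottleneck routing games in communication networks. IEEE Journal on Selected Areas in Communications 25(6), 1173--1179 (2007)

\bibitem{CS11}
Chien, S., Sinclair, A.: Convergence to approximate Nash equilibria in congestion games. Games and Economic Behavior 71(2), 315--327 (2011)

\bibitem{DKM01}
Danilov, V., Koshevoy, G., Murota, K.: Discrete convexity and equilibria in economies with indivisible goods and money. Mathematical Social Sciences 41(3), 251--273 (2001)

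\bibitem{FOV08}
Farzad, B., Olver, N., Vetta, A.: A priority-based model of routing. Chicago Journal of Theoretical Computer Science (2008)

\bibitem{FLS16}
Feldotto, M., Leder, L., Skopalik, A.: Congestion games with mixed objectives. In: Proceedings of COCOA 2016, pp. 655--669. Springer (2016). arXiv:1607.05143

\bibitem{FLS17}
Feldotto, M., Leder, L., Skopalik, A.: Congestion games with complementarities. In: Proceedings of CIAC 2017. Springer (2017). arXiv:1701.07304

\bibitem{GS62}
Gale, D., Shapley, L.S.: College admissions and the stability of marriage. American Mathematical Monthly 69(1), 9--15 (1962)

\bibitem{GJ79}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman (1979)

\bibitem{KMRS88}
Karlin, A.R., Manasse, M.S., Rudolph, L., Sleator, D.D.: Competitive snoopy caching. Algorithmica 3, 79--119 (1988)

\bibitem{KI20}
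Kawase, Y., Iwasaki, A.: Approximately stable matchings with general constraints. arXiv:1907.04163 (2019)

\bibitem{KU07}
Kukushkin, N.S.: Congestion games revisited. International Journal of Game Theory 36(1), 57--83 (2007)

\bibitem{NS14}
Nikolova, E., Stier-Moses, N.E.: A mean-risk model for the traffic assignment problem with stochastic travel times. Operations Research 62(2), 366--382 (2014)

\bibitem{RO73}
Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2(1), 65--67 (1973)

\bibitem{SC03}
Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

\bibitem{TA24}
Takazawa, K.: Pure Nash equilibria in weighted congestion games with complementarities and beyond. arXiv:2401.03861 (2024)

\end{thebibliography}
\end{document}
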